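# Selection bias and exact operator norm rates in the Haar-Fisz estimation of large volatility matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Haar-Fisz estimator of a sparse, piecewise constant volatility matrix segments each entry separately and averages it over its current segment. Fryzlewicz (2010, 2013) bounded its operator norm error by a multiple of $c_0\sqrt{\log p/n}$, for $p$ assets, $c_0$ non-zero entries per row and an interval of constancy of $n$ points. We study a well-conditioned subclass of his model: Gaussian returns with unit variances, polynomial dimension, and non-zero entries and nearest breaks that are large enough to be detected. Suppose that $n/c_0$ exceeds a power of the sample size, set by the assumed strength of the breaks. We show that the worst-case error at the current time is then of exact order $(c_0+\sqrt{\log p})/\sqrt n$, whereas the minimax rate is $\sqrt{(c_0+\log p)/n}$. The gap comes from a selection bias, which we compute. One correctly detected break can send an estimated eigenvalue to $-\infty$, although the support is recovered exactly and no average uses an observation from before the break. A sample-splitting version attains the minimax rate and needs only breaks of logarithmic strength.

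## 1 Introduction

When the correlations in a large portfolio change at unknown dates, it is natural to estimate each one by an average over its own most recent period of stability. Fryzlewicz (2010), published in revised form as Fryzlewicz (2013), finds these periods by thresholding variance-stabilised Haar coefficients. The averaging is called a bias correction there, and it is followed by thresholding in the time domain. Theorem 3.3 of that work (we use the 2010 numbering) gives three conclusions with high probability. The zero pattern is recovered, every averaging window is free of breaks, and the operator norm error is at most of order $c_0\sqrt{\log p/n}$.

This is also the rate of thresholding for stationary data (Bickel and Levina, 2008), and Cai and Zhou (2012) proved it minimax under growth restrictions on $c_0$ and $p$. Their least favourable matrices have entries too small to be detected, which Fryzlewicz excludes. When the zero pattern and the window are given, the error is only $\sqrt{c_0/n}$ up to logarithmic factors (Levina and Vershynin, 2012; Chen et al., 2012). Since the Haar-Fisz estimator finds both the pattern and valid windows, one might expect it to share this faster rate. Later work on high-dimensional second-order change-points, such as Cho and Fryzlewicz (2015), Wang et al. (2021) and Moen (2024), concerns detecting and locating breaks, and does not decide the question.

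We show that the expectation is false. For the class defined in Section 2.1, and in the parameter ranges stated with each result, the aims of this work are:

- To compute the bias that arises because the same data choose a window and are averaged over it.
- To construct an example in which moving a single break further into the past changes the error from vanishing to diverging.
- To determine the worst-case rate of the estimator. It is as large, up to a constant, as that of an adversary who picks valid windows after seeing the noise.
- To determine the minimax rate, and to attain it by a simple modification.

It is well known that sample means are biased after sequential stopping or change-point detection (Siegmund, 1978; Wu, 2005), and that detection affects later inference (Jewell et al., 2022). For one parameter, the bias found here does not alter the rate. It does so for a matrix because independent errors in a row accumulate like $\sqrt{c_0}$, while aligned biases accumulate like $c_0$. The effect resembles the incidental parameter problem of Neyman and Scott (1948). We know of no earlier result in which it determines the rate of a volatility matrix estimator.

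Section 2 describes the model and the source of the bias. Section 3 contains the main results, and Section 4 applies them to estimation in a moving window. All proofs are collected in the Appendix.

## 2 Motivation

### 2.1 The multivariate model

Let $\mathbf X_t\sim N(0,\Sigma_t)$, $t=1,\dots,T$, be independent $p$-vectors, where $T$ is a power of two and each $\Sigma_t=(c_{il,t})$ has unit diagonal. This is the setting of the theorems in Fryzlewicz (2010). Put
$$Y_{il,t}=X_{i,t}X_{l,t}=c_{il,t}+\xi_{il,t},$$
and write $\bar Y_{il}(K)$ and $\bar\xi_{il}(K)$ for averages over a set $K$ of times. We drop the indices when discussing one entry. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\varphi$ is the standard normal density.

Intervals consist of consecutive integers, and dyadic intervals have the form $((k-1)2^j,k2^j]$. An entry has a *break* between $t$ and $t+1$ if its values at these times differ. An interval contains the break if it contains both times.

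Fix $\kappa\ge2$, $\zeta>0$ and $0<\delta<\gamma<1$. Let $A$ be a sufficiently large constant depending only on $\zeta$. For a dyadic interval $\mathcal I$ of $n$ points, the class $\mathcal P(\mathcal I,c_0,E)$ consists of the sequences $(\Sigma_t)$ with the following properties.

(i) All eigenvalues of every $\Sigma_t$ lie in $[1/\kappa,\kappa]$.

(ii) On $\mathcal I$, $\Sigma_t$ equals a matrix $\Sigma=(c_{il})$ with at most $c_0$ non-zero entries per row, each of modulus at least $2A\sqrt{\log T/n}$.

(iii) For each entry, the nearest break on each side of $\mathcal I$, if there is one, is the only break of that entry in some dyadic interval $\mathcal J$ disjoint from $\mathcal I$. Its *energy* satisfies
$$\sum_{t\in\mathcal J}\Big(c_{il,t}-|\mathcal J|^{-1}\sum_{u\in\mathcal J}c_{il,u}\Big)^2\ge E .$$

We call $\mathcal I$ *terminal* if $\mathcal I=(T-n,T]$ and $n\le T/2$. Throughout, $T\to\infty$ and
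$$p\to\infty,\qquad 2\le c_0\le p\le T^\zeta,\qquad c_0\log T=o(n).$$
Inequalities are asserted for all large $T$. The letters $C$ and $\eta$ denote positive constants, independent of $T$, which may change between occurrences.

Every member of $\mathcal P(\mathcal I,c_0,T^\gamma)$ with $n\ge T^\delta$ satisfies the hypotheses of Fryzlewicz's Theorem 3.3, with his $\beta$ equal to $1-\gamma$. Our main addition is the upper bound on the eigenvalues. Without it, his rate cannot be improved when $c_0\le p^{1-\eta}$.

**Proposition 2.1** *Let $\mathcal I$ be terminal, $E=o(n)$ and $p/c_0\to\infty$, and remove the upper bound from (i). For every estimator, some member of the enlarged class gives*
$$\mathbb P\Big(\|\hat\Sigma-\Sigma\|\ge\eta\, c_0\sqrt{\log(p/c_0)/n}\Big)\ge1/2 .$$

### 2.2 The Haar-Fisz estimator and the source of its bias

The estimator has unit diagonal. Each off-diagonal entry is computed as follows.

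1. For every dyadic $D$ with $|D|\ge T^\delta$, with left half $D^-$ and right half $D^+$, form
$$d(D)=|D|^{-1/2}\Big(\sum_{t\in D^-}Y_t-\sum_{t\in D^+}Y_t\Big).$$
Say that $D$ *survives* if $|d(D)|>\lambda\{1+\bar Y(D)^2\}^{1/2}$.
2. Cut the time axis at the two ends and the midpoint of every surviving interval.
3. Let the *window* $K$ be the cell containing the last point of $\mathcal I$, and put $\tilde c=\bar Y(K)$.
4. Return $\bar c=\tilde c\,\mathbb I(|\tilde c|>\lambda_1)$.

We write $\bar\Sigma=(\bar c_{il})$. The original description cuts at the jumps of the inverse transform of the surviving coefficients. This is almost surely the same as step 2, because each potential jump is a non-trivial linear form in a vector that has a density.

We allow any deterministic $\lambda$ such that
$$p^2T^{1-\delta}e^{-\lambda^2/2}\to0,\qquad \lambda=O(\sqrt{\log T}),\tag{1}$$
which covers the range permitted by Fryzlewicz. Unless stated otherwise, $\lambda_1=A\sqrt{\log T/n}$, which is also permitted there.

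To see where the bias comes from, suppose that a correlation rises shortly after the start of $D=(T-2n,T-n]$. Finer scales detect the break, but $D$ itself may be close to the threshold. If $D$ survives, the window is $\mathcal I$. Otherwise it is $D^+\cup\mathcal I$. Both windows are free of breaks. However, $D$ is more likely to fail when the noise on $D^+$ is negative, so these observations are used preferentially when they are too low.

## 3 Operator norm rates for the estimation of $\Sigma$

### 3.1 The case of a single common break

Let $\mathcal I$ be terminal, and consider a block of $s\le p$ assets. Suppose that its correlation matrix is $(c^-_{il})$ for $t\le T-2n+r$ and $(c_{il})$ afterwards, where $1\le r\le n/2$. For $i\neq l$ in the block, put
$$\Delta_{il}=c_{il}-c^-_{il},\qquad \sigma_{il}=(1+c_{il}^2)^{1/2},\qquad \nu_{il}(m)=\frac{|\Delta_{il}|\,r}{\sigma_{il}\sqrt m}.$$
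For $m\ge2r$, the last quantity is the standardised signal in the Haar coefficient on $(T-2n,T-2n+m]$.

**Theorem 3.1** *(Selection bias.) Let $s\to\infty$, and let both matrices have eigenvalues in $[1/\kappa,\kappa]$. Suppose that, for a constant $R\ge1$, all pairs in the block satisfy*
$$\lambda/R\le\nu_{il}(n)\le R\lambda,\qquad \Delta_{il}^2\,r\ge2T^\gamma .$$
*Let $m_{il}$ be the largest power of two $m\le n$ with $\nu_{il}(m)\ge2^{-1/4}\lambda$, and define*
$$b_{il}=-\operatorname{sign}(\Delta_{il})\,\frac{\sigma_{il}\sqrt{m_{il}}}{4n-m_{il}}\;\varphi\{\lambda-\nu_{il}(m_{il})\}.$$
*Then, with sums taken over the block,*
$$\frac1{s^2}\sum_{i\ne l}(\tilde c_{il}-c_{il})=\frac1{s^2}\sum_{i\ne l}b_{il}+O_P(n^{-1/2}s^{-\eta}).$$

The bias points towards the value before the break. At $\nu_{il}(n)=\lambda$ its modulus is $\sigma_{il}/(3\sqrt{2\pi n})$, a fixed fraction of a standard error.

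A well-conditioned matrix cannot undergo very many detectable changes of the same sign in each row. The bias, however, is not linear in the jump. We can therefore let the jumps cancel while the biases do not.

Let $s$ be the largest power of three not exceeding $c_0$, and label $s$ assets by the elements of $\mathbb F_3^{\log_3s}$. Define $H$ by $H_{xx}=0$ and, for $x\ne y$,
$$H_{xy}=\begin{cases}1&\text{if }x\cdot y\ne0,\\-2&\text{if }x\cdot y=0.\end{cases}$$
Extend $H$ by zeros to a $p\times p$ matrix, put $h=1/(8\sqrt s)$, and set
$$\Sigma_t=\mathrm{Id}\quad(t\le T-2n+r),\qquad \Sigma_t=\Sigma=\mathrm{Id}+hH\quad(t>T-2n+r).\tag{2}$$
Let $\mathbf u$ equal $s^{-1/2}$ on the block and zero elsewhere.

**Theorem 3.2** *(An example.) Let $\mathcal I$ be terminal, $c_0\to\infty$ and $c_0\le nT^{-2\gamma}$. For both values of $r$ below, model (2) belongs to $\mathcal P(\mathcal I,c_0,T^\gamma)$ and has all its eigenvalues in $[1/2,3/2]$.*

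*(a) If $r=n/2$, then $\|\bar\Sigma-\Sigma\|=O_P\big(\sqrt{(c_0+\log p)/n}\big)$.*

*(b) If $r=\big\lceil\lambda\sqrt{n(1+h^2)}/h\big\rceil$, then*
$$\mathbf u^\top(\bar\Sigma-\Sigma)\mathbf u=-\Big(\frac{2}{9\sqrt{2\pi}}+o_P(1)\Big)\frac{s}{\sqrt n}.\tag{3}$$
*In particular, if $c_0/\sqrt n\to\infty$, the smallest eigenvalue of $\bar\Sigma$ tends to $-\infty$ in probability. Formula (3) holds for every $0\le\lambda_1\le h/2$. With soft thresholding in step 4, it holds with "$\le$" in place of "$=$".*

For instance, take $n=T/2$, $p=T$, $c_0=\lfloor T^{3/4}\rfloor$ and $\gamma=1/10$. The error is $O_P(T^{-1/8})$ in (a), and at least of order $T^{1/4}$ in (b). The matrices are the same in the two cases, and (b) has more observations from the current regime.

### 3.2 The general case

Say that an estimate with unit diagonal has *valid windows* if two conditions hold. It vanishes wherever $\Sigma$ does. Each of its other off-diagonal entries equals $\bar Y_{il}(K_{il})$, for an interval $K_{il}\supseteq\mathcal I$ containing no break of that entry. The intervals may depend on the data in any way. This is the structure described in Theorem 3.3(a) of Fryzlewicz (2010).

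**Theorem 3.3** *(Exact rate.)*

*(a) For every member of $\mathcal P(\mathcal I,c_0,E)$, every estimator and every $x>0$,*
$$\mathbb P\Big(\hat\Sigma\text{ has valid windows and }\|\hat\Sigma-\Sigma\|>x\,\frac{c_0+\sqrt{\log p}}{\sqrt n}\Big)\le\frac C{x^2}.$$

*(b) The estimator $\bar\Sigma$ has valid windows with probability tending to one, uniformly over $\mathcal P(\mathcal I,c_0,T^\gamma)$.*

*(c) If $\mathcal I$ is terminal and $c_0\le nT^{-2\gamma}$, some member of $\mathcal P(\mathcal I,c_0,T^\gamma)$ gives*
$$\mathbb P\Big(\|\bar\Sigma-\Sigma\|\ge\eta\,\frac{c_0+\sqrt{\log p}}{\sqrt n}\Big)\ge\frac12 .$$

In this range, the product $c_0\sqrt{\log p}$ in the original bound can thus be replaced by the sum $c_0+\sqrt{\log p}$, and by nothing of smaller order. The estimator is uniformly consistent there if and only if $c_0=o(\sqrt n)$.

### 3.3 Alternative approach via sample splitting

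We now choose the windows from the odd observations and average the even ones. Splitting by parity is a familiar device in change-point analysis; see, for example, Zou et al. (2020).

1. For each dyadic $D$ with $|D|\ge4\log T$, compute $d(D)$ with both sums restricted to odd $t$.
2. Cut at the ends and midpoint of $D$ if this coefficient exceeds $A\sqrt{\log T}$ in modulus.
3. On each cell $K$, average $Y_t$ over the even $t\in K$.
4. Replace this average by zero if its modulus is at most $A\sqrt{\log T/|K|}$.

Denote the resulting piecewise constant matrix, with unit diagonal, by $\check\Sigma_t$. It does not use $\mathcal I$, $c_0$, $E$ or $\kappa$.

**Theorem 3.4** *(Minimax rate.) Let $E\ge100A^2\log T$.*

*(a) Uniformly over $\mathcal P(\mathcal I,c_0,E)$, with probability tending to one, $\check\Sigma_t$ is constant on $\mathcal I$ and has the zero pattern of $\Sigma$. For every $t\in\mathcal I$,*
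$$\mathbb E\|\check\Sigma_t-\Sigma\|^2\le C\,\frac{c_0+\log p}n .$$

*(b) Let $\mathcal I$ be terminal and $c_0E=o(n)$. For every estimator, some member of the class gives*
$$\mathbb P\Big(\|\hat\Sigma-\Sigma\|\ge\eta\sqrt{(c_0+\log p)/n}\Big)\ge1/2 .$$

Consistency now extends to $c_0=o(n/\log T)$, and the required energy falls from a power of $T$ to a logarithm. By (i), the errors in $\Sigma$ and in $\Sigma^{-1}$ are comparable whenever either is small. Each rate above therefore also applies to the inverse, provided that it tends to zero.

### 3.4 Other entrywise methods

The loss is not confined to dyadic thresholding. Suppose that each entry is known to have exactly one break. Fit a one-jump step function to $(Y_{il,t})_t$ by least squares, and let $\hat\Sigma^{LS}$ have unit diagonal and the fitted final values elsewhere.

**Proposition 3.1** *Let $p=s\to\infty$. Let all correlations equal $-\rho$ up to time $T/2$ and $\rho$ afterwards, where $T^{\gamma-1/2}\le\rho\le1/(2s)$. Then*
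$$\mathbb E\|\hat\Sigma^{LS}-\Sigma_T\|\ge\frac{\eta\,s}{T\rho}.$$

With the break date known, the error would be $O(\sqrt{s/T})$. Least squares therefore misses this rate whenever the energy $T\rho^2$ is $o(s)$, although every break is easily detected.

Finally, call an estimator *entrywise* if it has unit diagonal and its $(i,l)$ entry depends only on the returns of assets $i$ and $l$. The next result uses the constrained risk argument of Brown and Low (1996).

**Proposition 3.2** *Let $\mathcal I$ be terminal, $c_0\to\infty$, $E\ge1$ and $c_0^2E=o(n)$. There is an absolute constant $C_1$ with the following property. If an entrywise estimator satisfies*
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le e^{-C_1E}c_0/n$$
*for all break-free members of $\mathcal P(\mathcal I,c_0,E)$, then some member with one common break gives $\mathbb E\|\hat\Sigma-\Sigma\|\ge\eta\,c_0\sqrt{E/n}$.*

Suppose that $T/n$ grows like a power of $T$, and that $E$ is a small multiple of $\log T$. The hypothesis then holds for any entrywise estimator whose mean square error without breaks is $O\{(c_0+\log p)/T\}$. Its worst-case risk is consequently at least of order $c_0\sqrt{\log T/n}$. In this range, the energy in Theorem 3.4(a) has the smallest order possible for an entrywise method that adapts to $\mathcal I$.

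## 4 Practical consequences in a moving window

Theorem 3.2 uses a particular matrix and a break date matched to the threshold. When the estimator is recomputed daily from the latest $T$ observations, as in Section 4 of Fryzlewicz (2010), the match occurs by itself, since a break passes through every position. A loss then arises for quite general breaks in which correlations rise together. The *age* of a break is the number of observations after it.

**Proposition 4.1** *Consider a block of $s\ge T^\gamma$ assets with one common break, and with eigenvalues in $[1/\kappa,\kappa]$ before and after it. Suppose that every correlation in the block rises by an amount in $[a,Ra]$, where $R$ is constant. Let $n\le T/2$ be a power of two with $a\sqrt n\ge T^\gamma$. Suppose also that the new correlations have modulus at least $2A\sqrt{\log T/n}$. Then there is an age between $3n/2$ and $2n$ at which*
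$$\mathbb P\Big(\|\bar\Sigma-\Sigma\|\ge\frac{\eta\,s}{\sqrt{n\log T}}\Big)\to1 .$$

The conclusion holds for each admissible $n$, so the effect returns whenever the age roughly doubles.

The constants suggest that it matters for large blocks. The bias term $s/(3\sqrt{2\pi n})$ reaches the usual noise level $2\sqrt{s/n}$ at about $s=226$. This is only a rough guide, but it gives no reason for concern in the ten-index example of Fryzlewicz (2010). We have not analysed the versions of the estimator with unknown marginal volatilities or with polarisation.

## A Proofs

**Preliminaries.** If the correlation at time $t$ is $\rho$, then $\xi_t$ is distributed as
$$\tfrac{1+\rho}2(N_1^2-1)-\tfrac{1-\rho}2(N_2^2-1)$$
for independent standard normal $N_1,N_2$. Its variance is $1+\rho^2$. For deterministic weights $w$, with $v=\operatorname{Var}(\sum_tw_t\xi_t)$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_tw_t\xi_t\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2v+4x\|w\|_\infty}\Big).\tag{4}$$

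Let $\Omega$ be the event that
$$\Big|\sum_{t\in K}\xi_{il,t}\Big|\le\frac A2\sqrt{\max(|K|,\log T)\log T}$$
for all $i\ne l$ and every $K$ that is an interval, or the odd or even part of one. By (4) and a union bound, we may take $A\ge2$ so large that $\mathbb P(\Omega^c)\le T^{-6\zeta-3}$.

Let $M_{il}$ be the maximum of $|\bar\xi_{il}(K)|$ over intervals $K\supseteq\mathcal I$. Then
$$\mathbb EM_{il}^2\le C/n.\tag{5}$$
Indeed, $M_{il}$ is at most $|\bar\xi(\mathcal I)|$ plus two terms $\max_k|S_k|/(n+k)$, where $S_k$ sums the first $k$ noise variables on one side of $\mathcal I$. Doob's inequality gives $\mathbb E\max_{k\le2^jn}S_k^2\le C2^jn$. Summing over dyadic ranges of $k$ proves (5).

**Lemma A.1** *Let $\mathcal J$ be as in (iii), with a jump of size $\Delta$ and $k$ points on its shorter side. Some dyadic $D\subseteq\mathcal J$ contains the break, has these $k$ points in one half, and satisfies*
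$$|D|\ge2k\ge E/2,\qquad |\mathbb Ed(D)|=|\Delta|k|D|^{-1/2}\ge\sqrt E/2 .$$

**Proof.** The energy is at most $\Delta^2k\le4k$. Take the dyadic interval at the shorter end of $\mathcal J$ with $2k\le|D|<4k$. □

**Lemma A.2** *Fix an entry that is constant on $\mathcal I$ and satisfies (iii) with $E=T^\gamma$. On $\Omega$, apart from an event of probability $o(p^{-2})$, no break-free interval survives, and the window contains $\mathcal I$ and no break.*

**Proof.** Let $D$ be break-free, with $|D|\ge T^\delta$ and noise variance $\sigma^2$. The function $\sqrt{1+y^2}$ is 1-Lipschitz. On $\Omega$, survival therefore requires
$$|d(D)|>\lambda\sigma-CT^{-\delta/2}\log T .$$
By (4), this has probability at most $Ce^{-\lambda^2/2}$. There are at most $2T^{1-\delta}$ such intervals, so (1) gives the first claim.

A dyadic interval that produces a cut strictly inside $\mathcal I$ is contained in $\mathcal I$. Hence the window contains $\mathcal I$. On $\Omega$, the interval from Lemma A.1 has length at least $T^\delta$, with $|\bar Y(D)|\le2$ and $|d(D)|\ge T^{\gamma/2}/2-C\sqrt{\log T}$. It survives, and one of its ends separates the break from $\mathcal I$. □

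The next lemma controls the fluctuations. Its conditioning step follows the decoupling approach of Levina and Vershynin (2012). Deshpande and Montanari (2016) use a related gradient argument for thresholded covariance matrices.

**Lemma A.3** *Assume (i). Let $\mathcal S$ be a symmetric set of off-diagonal positions, with at most $c_0$ in each row. For $(i,l)\in\mathcal S$, let $\mathcal W_{il}=\mathcal W_{li}$ be a non-empty deterministic family of at most $2T^2$ vectors with $\|w\|_2^2\le2/n$ and $\|w\|_\infty\le2/n$. Put*
$$F_{il}=\max_{w\in\mathcal W_{il}}\sum_tw_t\xi_{il,t}$$
*on $\mathcal S$, and $F_{il}=0$ elsewhere. Then $\mathbb E\|F-\mathbb EF\|^2\le C(c_0+\log p)/n$.*

**Proof.** We use two published inequalities. First, let $X,X'$ be independent copies of a centred Gaussian vector, and let $F$ be locally Lipschitz with derivative $\mathrm DF$ of polynomial growth. Then (Pisier, 1986, Theorem 2.2)
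$$\mathbb E\|F(X)-\mathbb EF(X)\|^2\le(\pi/2)^2\,\mathbb E\|\mathrm DF(X)[X']\|^2 .$$
Second, let $\Gamma$ have independent standard normal entries on $\mathcal S$ and zeros elsewhere. Theorem 3.1 of Bandeira and van Handel (2016), with Gaussian concentration, gives $\mathbb E\|\Gamma\|^2\le C(c_0+\log p)$.

Let $w^{il}$ be the maximising vector, which is almost surely unique. Then $\mathrm DF(X)[X']=G+G^\top$, where $G_{il}=\sum_tw^{il}_tX_{i,t}X'_{l,t}$ on $\mathcal S$ and $G_{il}=0$ elsewhere.

Let $Q$ be the largest operator norm of a matrix $(w^{i}_tX_{i,t})$, with rows indexed by $\{i:(i,l)\in\mathcal S\}$ and columns by $t$. The maximum is over $l$ and all choices $w^i\in\mathcal W_{il}$. Given $X$, the matrix $G$ is centred Gaussian. For every $B$ supported on $\mathcal S$,
$$\operatorname{Var}\Big(\sum_{i,l}B_{il}G_{il}\,\Big|\,X\Big)\le\kappa\sum_l\sum_t\Big(\sum_iB_{il}w^{il}_tX_{i,t}\Big)^2\le\kappa Q^2\|B\|_F^2 .$$
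Conditionally on $X$, then, $\sqrt\kappa\,Q\,\Gamma$ has the law of $G$ plus an independent centred Gaussian matrix. Jensen's inequality yields $\mathbb E\|G\|^2\le C(c_0+\log p)\,\mathbb EQ^2$.

To bound $Q$, fix $l$, the weights and a unit vector $z$. The variables $\sum_iz_iw^i_tX_{i,t}$ are independent over $t$ and Gaussian. Their variances are at most $4\kappa/n^2$ and sum to at most $2\kappa/n$. Their Euclidean norm therefore exceeds $\sqrt{2\kappa/n}+2x\sqrt\kappa/n$ with probability at most $e^{-x^2/2}$.

Take a union bound over $l$, the weights and a $1/2$-net of vectors $z$. There are at most $p(10T^2)^{c_0}$ cases, so
$$\mathbb EQ^2\le C\Big(\frac1n+\frac{c_0\log T}{n^2}\Big)\le\frac Cn .\qquad\square$$

**Proof of Theorem 3.1.** Each entry in the block has energy $\Delta^2r(n-r)/n\ge T^\gamma$ on $(T-2n,T-n]$. Define $e_{il}=\tilde c_{il}-c_{il}$ if its window contains $\mathcal I$ and no break, and $e_{il}=0$ otherwise. By Lemma A.2, it suffices to prove the result for the $e_{il}$. Note that $|e_{il}|\le M_{il}$.

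*Step 1: reduction to two windows.* Fix an entry. By changing the sign of one asset, we may assume $\Delta>0$. The hypotheses give
$$n\ge T^\gamma,\qquad m\ge\frac n{2R^2},\qquad \frac rn=\frac{\sigma^2\nu(n)^2}{\Delta^2r}\le R^2\lambda^2T^{-\gamma}.$$
In particular, $r\le m/4$ and $m/2\ge T^\delta$.

For the boundedly many powers of two $k\in[m/2,2n]$, put $D_k=(T-2n,T-2n+k]$ and
$$Z_k=\frac1{\sigma\sqrt k}\Big(\sum_{D_k^+}\xi_t-\sum_{D_k^-}\xi_t\Big).$$
Then $-d(D_k)=\sigma\{\nu(k)+Z_k\}$. On $\Omega$, the mean $\bar Y(D_k)$ is within $C\sqrt{\log T/n}$ of the current correlation. Hence $D_k$ survives precisely when $|\nu(k)+Z_k|$ exceeds a number lying within $C\log T/\sqrt n$ of $\lambda$.

Discard the following events:

- $\Omega^c$ and the exceptional event of Lemma A.2;
- $\{\max_k|Z_k|>\lambda/20\}$;
- $\{|\nu(m)+Z_m-\lambda|\le C\log T/\sqrt n\}$.

Their total probability is $O(s^{-\eta})$. For the second, use (4) and $\lambda^2\ge4\log p$. For the third, use the Berry-Esseen theorem and $s\le T^\zeta$.

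On what remains, $D_{m/2}$ survives, because $\nu(m/2)\ge2^{1/4}\lambda$. Break-free intervals do not survive, so any later cut must come from one of $D_m,\dots,D_{2n}$.

If $m<n$, then $\nu(k)<2^{-1/4}\lambda$ for $k>m$, and those intervals fail. If $m=n$, survival of $D_{2n}$ forces $\nu(2n)\ge0.9\lambda$. Then $\nu(n)\ge1.2\lambda$ and $D_n$ survives too, giving the same last cut $T-n$.

The window is therefore $K_0=(T-2n+m,T]$ if $Z_m>\lambda-\nu(m)$, and $K_1=D_m^+\cup K_0$ otherwise. On the whole probability space, define
$$e^*=\bar\xi(K_0)\,\mathbb I\{Z_m>\lambda-\nu(m)\}+\bar\xi(K_1)\,\mathbb I\{Z_m\le\lambda-\nu(m)\}.$$
Both $|e|$ and $|e^*|$ are at most $M$. By (5) and the Cauchy-Schwarz inequality, $\mathbb E|e-e^*|=O(n^{-1/2}s^{-\eta})$.

*Step 2: the mean.* Write $Z_m=U-V$, where $U$ and $V$ are the sums of $\xi_t/(\sigma\sqrt m)$ over $D_m^+$ and $D_m^-$. The noise on $K_0$ is centred and independent of $Z_m$. With $x=\lambda-\nu(m)$, it follows that
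$$\mathbb Ee^*=\frac{\sigma\sqrt m}{2n-m/2}\;\mathbb E\{U\,\mathbb I(U-V\le x)\}.$$
The variables $U$ and $V$ are independent. By the Berry-Esseen theorem, each is within Kolmogorov distance $\epsilon=C(n^{-1/2}+r/n)$ of $N(0,1/2)$. The last expectation equals
$$\int_0^\infty\big[\mathbb P(U>y,\ U-V\le x)-\mathbb P(U<-y,\ U-V\le x)\big]\,dy .$$
The sections of these events in either variable are intervals. Replacing $U$ and $V$ by normal variables thus changes each probability by at most $4\epsilon$. Use this for $y\le\epsilon^{-1/2}$, and Chebyshev's inequality for larger $y$. The integral changes by $O(\sqrt\epsilon)$.

For normal variables, $\mathbb E(U\mid U-V)=(U-V)/2$, so the integral is $-\varphi(x)/2$. We conclude that, uniformly over the block,
$$\mathbb Ee_{il}=b_{il}+O(n^{-1/2}s^{-\eta}).$$

*Step 3: concentration.* The correlation between square integrable functions of two jointly Gaussian vectors is at most the largest canonical correlation of the vectors (Kolmogorov and Rozanov, 1960). Apply this to the complete return series of the pairs $(i,l)$ and $(j,k)$.

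Observations at different times are independent, and every $2\times2$ principal submatrix has smallest eigenvalue at least $1/\kappa$. The canonical correlation is therefore at most
$$\kappa\sum_{f\in\{i,l\}}\ \sum_{g\in\{j,k\}}\big(|c_{fg}|+|c^-_{fg}|\big).$$
Every row of either matrix has absolute sum at most $\kappa\sqrt s$. The average of this bound over quadruples is thus $O(s^{-1/2})$. With (5), we obtain
$$\operatorname{Var}\Big(s^{-2}\sum_{i\ne l}e_{il}\Big)\le\frac C{n\sqrt s},$$
and Chebyshev's inequality completes the proof. □

**Proof of Theorem 3.2.** Off the diagonal, $H_{xy}=-2\operatorname{Re}\omega^{x\cdot y}$, where $\omega$ is a primitive cube root of unity. The matrix $(\omega^{x\cdot y})$ is $\sqrt s$ times a unitary matrix. Hence $\|H\|\le2\sqrt s+2\le4\sqrt s$ and $\|hH\|\le1/2$. Also $h\sqrt n\ge T^\gamma/8$, which gives (ii).

In (a), each jump has energy at least $nh^2/4\ge T^\gamma$ on $(T-2n,T-n]$. On $\Omega$, this interval survives for every entry of the block. By Lemma A.2, with probability tending to one, all these entries have window $\mathcal I$, and step 4 removes exactly the zero entries. Lemma A.3, with one vector in each family, gives the result.

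In (b), $r/n=O(\lambda T^{-\gamma})\to0$, and
$$\Delta_{il}^2r\ge h^2r\ge\lambda h\sqrt n\ge2T^\gamma .$$
Thus (iii) holds. Entries with jump $h$ have $\nu(n)=\lambda+o(1)$ and $m=n$. Since $h\to0$, their bias is $b=-(1+o(1))/(3\sqrt{2\pi n})$. Entries with jump $-2h$ have $\nu(n)=(2+o(1))\lambda$, so $b=o(n^{-1/2})$.

The proportion of the first kind tends to $2/3$. Theorem 3.1 now gives (3) with $(\tilde c_{il})$ in place of $\bar\Sigma$.

With probability tending to one, all errors in the block are at most $A\sqrt{\log T/n}<h/2$. Hard thresholding at $\lambda_1\le h/2$ then changes nothing in the block. Soft thresholding subtracts $\lambda_1s^{-1}\sum_{x\ne y}\operatorname{sign}(H_{xy})\ge0$ from the quadratic form. The eigenvalue claim follows from $\mathbf u^\top\Sigma\mathbf u\le3/2$ and $s>c_0/3$. □

**Proof of Theorem 3.3.** For (a), apply Lemma A.3 to the off-diagonal support of $\Sigma$. Let each family consist of the vectors $\pm\mathbb I_K/|K|$, for all intervals $K\supseteq\mathcal I$, so that $F_{il}=M_{il}$ on the support.

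Valid windows imply $|\hat c_{il}-c_{il}|\le F_{il}$ for all $i,l$, and hence $\|\hat\Sigma-\Sigma\|\le\|F\|$. By (5) and the row sum bound, $\|\mathbb EF\|\le Cc_0/\sqrt n$. Therefore $\mathbb E\|F\|^2\le C(c_0^2+\log p)/n$, and Markov's inequality applies.

For (b), take a union bound in Lemma A.2. On $\Omega$, an average over a break-free window containing $\mathcal I$ has error at most $\lambda_1/2$. By (ii), step 4 removes exactly the zero entries.

For (c), use Theorem 3.2(b) when $c_0>\sqrt{\log p}$. Otherwise use Theorem 3.4(b), proved next, with $E=T^\gamma$. □

**Proof of Theorem 3.4.** (a) On $\Omega$, the noise in each odd-sample coefficient is at most $(A/2)\sqrt{\log T}$. No break-free interval then produces a cut.

In the interval from Lemma A.1, at least a third of the $k$ points are odd. Its odd-sample coefficient has mean of modulus at least $\sqrt E/6\ge(5A/3)\sqrt{\log T}$, so it produces cuts. Each entry therefore has a break-free cell $K_{il}\supseteq\mathcal I$.

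The even-sample average on this cell has error less than $A\sqrt{\log T/|K_{il}|}$. By (ii), step 4 removes exactly the zero entries.

Define $K'_{il}$ to be the cell containing $\mathcal I$ if there is one, and $\mathcal I$ otherwise. These intervals depend only on the odd observations. Let $F_{il}$ be the average of $\xi_{il,t}$ over the even points of $K'_{il}$ on the off-diagonal support of $\Sigma$, and zero elsewhere.

Condition on the odd observations. Then $F$ is centred, and Lemma A.3 applies with one vector in each family. Hence $\mathbb E\|F\|^2\le C(c_0+\log p)/n$. On $\Omega$, we have $\check\Sigma_t-\Sigma=F$.

In all cases $\|\check\Sigma_t-\Sigma\|\le p(1+\max|Y_{il,u}|)$, which has fourth moment at most $Cp^6T$. By the Cauchy-Schwarz inequality, $\Omega^c$ contributes at most $C/T$ to the mean square error.

(b) We use Fano's inequality in the following form (see Tsybakov, 2009). Suppose that $N\to\infty$ hypotheses have targets at least $2x$ apart, and pairwise Kullback-Leibler divergences at most $(\log N)/4$. Then every estimator has error at least $x$ with probability at least $1/2$ under one of them.

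In all our hypotheses, $\Sigma_t=\mathrm{Id}$ up to time $T-3n/2$ and $\Sigma_t=\Sigma$ afterwards. A jump $\Delta$ then has energy $n\Delta^2/4$. For targets $\Sigma,\Sigma'$ with eigenvalues in $[1/2,3/2]$, the divergence is at most $Cn\|\Sigma-\Sigma'\|_F^2$.

Suppose first that $c_0>\log p$, and take $s,h,H$ as in (2). By Hoeffding's inequality, there are $e^{\eta s}$ vectors $v\in\{-1,1\}^s$ whose pairwise inner products have modulus at most $s/2$. On the block, put
$$\Sigma_v=\mathrm{Id}+\tfrac12hH+\theta(vv^\top-\mathrm{Id})/s,$$
where $\theta$ is a small multiple of $\sqrt{s/n}$. Use the identity elsewhere.

The eigenvalues lie in $[1/2,3/2]$, and the non-zero entries have modulus at least $h/4$. Since $c_0E=o(n)$, these models are in the class. Their targets are at least $\theta/2$ apart, and their divergences are at most $Cn\theta^2$. This gives the order $\sqrt{c_0/n}$.

If $c_0\le\log p$, use $\lfloor p/2\rfloor$ independent pairs with correlation $1/4$. Under the $k$th hypothesis, raise the correlation of the $k$th pair by a small multiple of $\sqrt{\log p/n}$. Fano's inequality gives the order $\sqrt{\log p/n}$. □

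**Proof of Proposition 2.1.** Use the same break date and the same initial matrix as in the preceding proof. Put $k=\lfloor c_0/2\rfloor$. After the break, form $N=\lfloor p/(2k)\rfloor$ independent blocks, each with two groups of $k$ assets.

Each return is $2^{-1/2}$ times the sum of its group's standard normal factor and its own independent standard normal noise. The two factors of a block have correlation $1/2$. Under the $j$th hypothesis, raise this correlation in block $j$ by $\theta$, a small multiple of $\sqrt{\log N/n}$.

All eigenvalues are at least $1/2$ and all non-zero entries are at least $1/4$, so the models belong to the enlarged class. The targets are $k\theta/2$ apart. The divergences are at most those obtained by observing the factors, which are at most $Cn\theta^2$. Fano's inequality applies. □

**Proof of Proposition 3.1.** Fix an entry and, for $1\le k<T$, put
$$\hat\Delta_k=\bar Y((k,T])-\bar Y((0,k]),\qquad W_k=\sqrt{k(T-k)/T}\;\hat\Delta_k .$$
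The fitted break $\hat k$ maximises $|W_k|$. The map $Y_t\mapsto-Y_{T+1-t}$ preserves the law of the data, and exchanges the two fitted values with a change of sign. Hence the fitted final value $\hat c$ satisfies $\mathbb E\hat c=\mathbb E\hat\Delta_{\hat k}/2$.

All $W_k$ have non-negative mean, and $\mathbb EW_{T/2}=\rho\sqrt T\ge T^\gamma$. By (4), $W_{\hat k}=\max_kW_k>0$ outside an event of probability at most $2Te^{-\eta T^\gamma}$. The contribution of that event to the expectations below is $o(1/T)$, by the Cauchy-Schwarz inequality. Since $k(T-k)/T\le T/4$, every $1\le j<T/2$ satisfies
$$\mathbb E\hat c\ge T^{-1/2}\,\mathbb E\max_kW_k-o(1/T)\ge\rho+T^{-1/2}\,\mathbb E(W_{T/2+j}-W_{T/2})_+-o(1/T).$$

The two contrasts have unit weight vectors with inner product
$$1-y=\sqrt{(T-2j)/(T+2j)},\qquad\text{where}\quad j/T\le y\le2j/T .$$
Their difference has mean $-\rho\sqrt T\,y$, variance at least $2y$ and bounded kurtosis. By Hölder's inequality, its positive part has mean at least $\eta\sqrt y-\rho\sqrt T\,y$.

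Take $j=\lceil\theta/\rho^2\rceil$ for a sufficiently small constant $\theta$. This gives $\mathbb E\hat c-\rho\ge\eta/(T\rho)$. All off-diagonal entries have this bias. Evaluating the expected error at the constant unit vector proves the result. □

**Proof of Proposition 3.2.** Take $s,h,H$ as in (2). Under $\mathbb P_0$, let $\Sigma_t=\Sigma^0=\mathrm{Id}+hH/2$ at all times. Under $\mathbb P_1$, add $\Delta=2\sqrt{E/n}$ to every off-diagonal entry of the block after time $T-3n/2$, and call the result $\Sigma^1$. Since $s\Delta\to0$, both models are in the class.

For one observation of one pair of assets, the likelihood ratio has second moment $\det(\mathrm{Id}-B^2)^{-1/2}$ under $\mathbb P_0$. Here $B$ is the standardised change in the $2\times2$ covariance matrix, and $\|B\|\le2\Delta$. For the whole series of that pair, the second moment is thus at most $(1-4\Delta^2)^{-3n/2}\le e^{CE}$.

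Apply the Cauchy-Schwarz inequality to each entry, and then to the sum over the block. As $\|\cdot\|_F^2\le s\|\cdot\|^2$ on the block,
$$\sum_{i\ne l}\big|\mathbb E_1\hat c_{il}-\Sigma^0_{il}\big|\le e^{CE/2}s^{3/2}\big(\mathbb E_0\|\hat\Sigma-\Sigma^0\|^2\big)^{1/2}\le\frac{s^2}{\sqrt n}$$
if $C_1$ is large enough. Consequently,
$$\mathbb E_1\mathbf u^\top(\Sigma^1-\hat\Sigma)\mathbf u\ge(s-1)\Delta-s/\sqrt n\ge(s-2)\sqrt{E/n}.\qquad\square$$

**Proof of Proposition 4.1.** The ratios $\Delta_{il}/\sigma_{il}$ lie in $[a/\sqrt2,Ra]$. Cover this range by $O(\lambda)$ intervals $[x,x(1+1/\lambda)]$ whose left ends lie in it. One of them contains a proportion at least $\eta/\lambda$ of the ratios. For its left end $x$, put $r=\lceil\lambda\sqrt n/x\rceil$, and consider the age $2n-r$.

We have $r/n=O(\lambda T^{-\gamma})\to0$. All $\nu_{il}(n)$ are within constant factors of $\lambda$, and $\Delta_{il}^2r\ge\lambda a\sqrt n/R\ge2T^\gamma$. Theorem 3.1 therefore applies.

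Every $b_{il}$ is negative. The selected pairs have $\lambda\le\nu_{il}(n)\le\lambda+2$, so their biases are at most $-\varphi(2)/(3\sqrt n)$. Since $s\ge T^\gamma$, the remainder in Theorem 3.1 is $o_P\{1/(\lambda\sqrt n)\}$.

By Lemma A.2 and the definition of $\Omega$, step 4 leaves the block unchanged with probability tending to one. Evaluate the error at the unit vector that is constant on the block, and use $\lambda=O(\sqrt{\log T})$. □
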